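# A Free Lunch Theorem for the Expected Number of Quasi-Random Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-random restarts are known to improve the worst case of random restarts in Multi-Modal Optimization, when every basin of attraction contains a ball of given radius. This paper compares them on every single problem. We assume finitely many optima and independent runs, each returning at most one optimum according to a law that depends only on its initial condition. We prove that a simple stratified sequence never needs more runs than random restarts to find all optima, in expectation and for every increasing convex loss. The same sequence keeps the optimal worst-case order in fixed dimension. We then determine all the goals for which such a free lunch exists. Among non-adaptive sequences, with randomized local searches and arbitrary initial archives allowed, random restarts can be improved on some problem without losing on another if and only if the goal has a polymatroid structure. Finally, if random restarts find all optima within $n-2$ runs with probability at least $60/61$, then the stratified sequence has at least their success rate at budget $n$.

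## 1 Introduction

Multi-Modal Optimization (MMO) asks for all the optima of a black-box function. Its baseline method restarts a local search from independent random points. This method behaves like a coupon collector, and keeps returning to optima that it already knows [4].

Schoenauer, Teytaud and Teytaud [14] showed that quasi-random (QR) starting points can avoid this waste. If every basin in $[0,1]^D$ contains a ball of radius $\epsilon$, then $O(\epsilon^{-D})$ QR restarts suffice, while random restarts may need an extra factor $\log(1/\epsilon)$. This is a comparison of two worst cases. A user has one function, with basins of unknown shapes and sizes, and a local search that may jump from one basin to another. Can QR restarts be adopted without any risk of being slower? For the scrambled Halton points of [14] the answer is no (Remark 2).

Comparisons valid for every function are known when there is *one* target. Ermakov, Zhigljavsky and Kondratovich proved that stratification stochastically improves the best value in a sample; see [18, Theorem 3.4]. Goldstein, Rinott and Scarsini [7] extended this result, which is the closest to ours. Hoeffding [10] compared the numbers of hits of one target. For $K$ equally likely targets and exactly $K$ stratified runs, the comparison of success probabilities is van der Waerden's permanent inequality [5, 6], which Gurvits extended to strongly log-concave polynomials [8].

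With several arbitrary targets, the comparison at a fixed budget is false.

**Example 1.** Runs started in one half of the domain return optimum 1 or optimum 2 with equal probabilities, and runs started in the other half fail. Two random runs find both optima with probability $1/8$. Two runs placed in different halves never do.

Spreading the points thus helps each optimum separately, but makes neighbouring optima compete for the same runs. This paper shows that, for a suitable stratified sequence, the first effect always compensates for the second.

- The expected number of runs needed to find all optima is never larger than with random restarts, and neither is any higher moment (Theorem 1). This holds for every *polymatroid goal*, for instance finding $k$ distinct optima, or finding each optimum a prescribed number of times.
- For every other goal, no non-adaptive sequence can gain in expectation on one instance without losing on another (Theorem 2). Here an instance includes an initial archive of optima, and its local search may be randomized.
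- For finding all optima, the comparison at a fixed budget becomes true at high confidence (Theorem 3). The $O(\epsilon^{-D})$ guarantee of [14] is preserved (Corollary 1).

No geometric assumption is made on the basins in the three theorems. Their main restriction is that the local search does not change from one run to the next. Step-sizes may be fixed or sampled, but may not follow a schedule. There is no conflict with the No Free Lunch theorems [17], since random restarts are the analogue of sampling with replacement.

Section 2 describes the sequence and recalls some facts on polynomials. Section 3 proves the free lunch theorem and its converse. Section 4 compares success rates, speed-ups and numbers of evaluations.

## 2 Mathematical Background

**Notations.** We write $\mathbb N=\{0,1,\dots\}$, $[K]=\{1,\dots,K\}$ and $t_+=\max(t,0)$. Vectors are ordered coordinatewise, and $|\alpha|$ is the sum of the coordinates of $\alpha$. The unit vectors of $\mathbb N^K$ are $e_1,\dots,e_K$, and $e_0=0$.

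Initial conditions belong to a probability space $(\Omega,\mu)$. An initial condition is a starting point, possibly together with a step-size or other parameters. *Random restarts* draw them independently from $\mu$.

**Stratified points.** We assume that $\Omega$ has a *hierarchy* of cells. The only cell of level 0 is $\Omega$. Each cell of level $k$ is the disjoint union of two cells of level $k+1$ of equal measure, called its halves. The cells generate the $\sigma$-field. The *standard hierarchy* of $[0,1]^D$ bisects the coordinates in cyclic order.

> **Algorithm 1** (Stratified restarts)
>
> 1. Start a run from a point drawn from $\mu$.
> 2. **For** $k=0,1,2,\dots$, list the $2^k$ cells of level $k$ in a fresh, uniformly random order.
> 3. **For** each cell in this list, start a run from a point drawn from $\mu$ conditioned on the half of that cell which contains no earlier point.

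This way of sampling is not new. It is a form of refined stratified sampling [15], and related constructions appear in [12, 9]. It is quasi-random in the broad sense of [14], and no low-discrepancy property is claimed for it.

After $2^k$ steps, each cell of level $k$ contains exactly one point. Indexed by their cells, these points are independent, and each has law $\mu$ conditioned on its cell. This follows by induction: whichever half holds the old point, the two halves receive independent points with their conditional laws.

**Log-concave and stable polynomials.** A set $J$ of nonnegative integer vectors with a common sum is *M-convex* if it has the following exchange property. For $x,y\in J$ and $x_i>y_i$, there is $j$ with $x_j<y_j$ such that moving one unit of $x$ from coordinate $i$ to coordinate $j$ gives an element of $J$. A polynomial is *stable* if it does not vanish when all its variables have positive imaginary parts. We use three known facts.

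**(P1)** If $J$ is nonempty and M-convex, then $\sum_{x\in J}\prod_i w_i^{x_i}/x_i!$ is log-concave on the positive orthant. This is due to Brändén and Huh [3, Theorems 3.10 and 2.30]; see also [1] for matroids.

**(P2)** Differentiating a stable polynomial, or fixing one of its variables to a real value, gives a stable polynomial or zero [16, Lemma 2.4].

**(P3)** If a random vector $N$ of nonnegative integers has a stable generating polynomial, then for $j\ne l$,
$$\mathbb P(N_j=N_l=0)\le\mathbb P(N_j=0)\,\mathbb P(N_l=0).$$

Fact (P3) belongs to the theory of [2], and has a short proof. By (P2), $f(x,y)=\mathbb E[x^{N_j}y^{N_l}]$ is stable. When $\operatorname{Im}y>0$, the roots of $f(\cdot,y)$ lie in the closed lower half-plane. Hence $\operatorname{Im}(\partial_xf/f)\le0$ for real $x$, wherever $f\neq0$. Letting $y$ approach the positive real axis gives $\partial_x\partial_y\log f\le0$ for $x,y>0$. Integrating over $[\eta,1]^2$ and letting $\eta\to0$ yields $f(0,0)f(1,1)\le f(0,1)f(1,0)$.

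## 3 Theoretical Analysis of Stratified Restarts

The optima of interest are numbered $1,\dots,K$. Outcome $0$ stands for a run that returns none of them.

**Definitions:**

(i) A **landscape** is a measurable map $\kappa$ from $\Omega$ to the probability distributions on $\{0,\dots,K\}$. Given their initial conditions, runs are independent, and a run started from $x$ has outcome $j$ with probability $\kappa(x,j)$. We put $p_j=\int\kappa(x,j)\,d\mu(x)$. A landscape summarizes both the fitness function and the local search.

(ii) An **archive** is a vector $\alpha\in\mathbb N^K$ counting how often each optimum has been found. A **goal** is a nonempty upward closed set $\mathcal G\subset\mathbb N^K\setminus\{0\}$. A **completion** of $\alpha$ is a vector $\beta\in\mathbb N^K$ with $\alpha+\beta\in\mathcal G$. We call $\mathcal G$ a **polymatroid goal** if, for each $\alpha$, all the minimal completions $\beta$ of $\alpha$ have the same size $|\beta|$.

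(iii) A **restart sequence** $X$ is a random sequence in $\Omega$, drawn without looking at the problem or at the outcomes. An **instance** consists of a landscape and an initial archive. The **runtime** $T_X\in\mathbb N\cup\{\infty\}$ is the number of runs performed until the archive belongs to $\mathcal G$. We write $T_R$ for random restarts and $T_S$ for Algorithm 1.

(iv) $X$ is **safe** for $\mathcal G$ if $\mathbb E\,T_X\le\mathbb E\,T_R$ on every instance. It is a **free lunch** if, in addition, the inequality is strict on some instance.

Finding all optima is a polymatroid goal. So are finding $k$ distinct optima, meeting a quota for each optimum, and spanning a matroid of positive rank defined on the optima. The goal "find optimum 1, or both optima 2 and 3" is not.

The analysis uses polynomials in $w_0,\dots,w_K$. They act on bounded functions $g:\mathbb N^K\to\mathbb R$ through $(w_jg)(\alpha)=g(\alpha+e_j)$. The *generating polynomial* of some runs with outcomes $j_1,\dots,j_t$ is $Z=\mathbb E[w_{j_1}\cdots w_{j_t}]$. Then $(Zg)(\alpha)$ is the expected value of $g$ once these runs have been added to $\alpha$.

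One random run has generating polynomial $P=\sum_{j=0}^Kp_jw_j$. Let $\Pi_t$ be that of the first $t$ runs of Algorithm 1. A *contrast* is a linear form $\Delta=\sum_{j=0}^K\delta_jw_j$ with $\sum_{j=0}^K\delta_j=0$. It acts as $\sum_{j\ge1}\delta_j(w_j-1)$.

The first lemma compares one more stratified run with one more random run. Comparing sampling plans two draws at a time is an idea found in Karlin [13].

**Lemma 1 (Sum of squares).** *For every $t\geq 0$, $P\Pi_t-\Pi_{t+1}$ is a finite sum of terms $Z\Delta^2$, where $Z$ has nonnegative coefficients and $\Delta$ is a contrast.*

**Proof:** For $t=0$ the difference is zero. Let $t=m+r$, with $m=2^k$ and $0\le r<m$, and number the cells of level $k$ by $[m]$. Let $A_{i,0}$ and $A_{i,1}$ be the generating polynomials of one run in each half of cell $i$. Put
$$A_i=\tfrac12(A_{i,0}+A_{i,1}),\qquad W_i=A_{i,0}A_{i,1},$$
so that $P=\frac1m\sum_iA_i$. For $I\subset[m]$, define
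$$\Pi(I,s)=\binom{\#I}{s}^{-1}\sum_{U\subset I,\ \#U=s}\ \prod_{i\in U}W_i\prod_{i\in I\setminus U}A_i .$$
The set $U$ of cells already treated at level $k$ is uniformly distributed. Hence $\Pi_t=\Pi([m],r)$ and $\Pi_{t+1}=\Pi([m],r+1)$. We claim that
$$
\begin{aligned}
P\Pi_t-\Pi_{t+1}={}&\frac{m-r}{4m}\,\mathbb E_i\Big[\Pi([m]\setminus\{i\},r)\,(A_{i,0}-A_{i,1})^2\Big]\\
&+\frac r{8m}\,\mathbb E_{i\ne i'}\Big[\Pi([m]\setminus\{i,i'\},r-1)\sum_{s,s'\in\{0,1\}}A_{i,1-s}A_{i',1-s'}(A_{i,s}-A_{i',s'})^2\Big].
\end{aligned}\tag{1}
$$
Here the averages over cells are uniform, and the second line is absent when $r=0$.

In $P\Pi_t$, the additional random run falls in a uniform cell $i$, independent of $U$. With probability $(m-r)/m$ we have $i\notin U$. Then $U\cup\{i\}$ is a uniform set of size $r+1$, which we use to represent $\Pi_{t+1}$. The two products differ only in cell $i$, and
$$A_i^2-W_i=\tfrac14(A_{i,0}-A_{i,1})^2.$$
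This gives the first line.

With probability $r/m$ we have $i\in U$. Draw $i'$ uniformly outside $U$, and represent $\Pi_{t+1}$ by $U\cup\{i'\}$. Given $(i,i')$, the other cells contribute $\Pi([m]\setminus\{i,i'\},r-1)$, which is symmetric in $i$ and $i'$. The two cells contribute the difference $W_iA_iA_{i'}-W_iW_{i'}$, whose symmetrization is
$$\tfrac12\big[A_iA_{i'}(W_i+W_{i'})-2W_iW_{i'}\big].$$
Expanding the sum over $s,s'$ in (1) gives $4W_iA_iA_{i'}+4W_{i'}A_iA_{i'}-8W_iW_{i'}$, which is eight times this expression. This proves (1). □

The second lemma shows that the remaining time of random restarts is a convex function of the archive, in the sense required by Lemma 1. Let $u$ be the indicator of the complement of $\mathcal G$, and let
$$h=\sum_{t\ge0}P^tu .$$
Thus $h(\alpha)$ is the value of $\mathbb E\,T_R$ from archive $\alpha$. We have $0\le h\le h(0)$ and $h=u+Ph$.

**Lemma 2 (Convexity of the remaining time).** *If $\mathcal G$ is a polymatroid goal and $h(0)<\infty$, then $\Delta^2h\ge0$ everywhere, for every contrast $\Delta$.*

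**Proof:** At $\alpha\in\mathcal G$ we have $\Delta^2h(\alpha)=0$. At any other $\alpha$, the completions of $\alpha$ form a polymatroid goal. It is therefore enough to prove $\Delta^2h(0)\ge0$.

We first check that $J_n=\{(n-|\alpha|,\alpha):\alpha\in\mathcal G,\ |\alpha|\le n\}$ is M-convex, with coordinates indexed by $0,\dots,K$. Let $x,y\in J_n$ have archives $\alpha,\beta$, suppose $x_i>y_i$, and put $\gamma=\alpha-e_i$. If $\gamma\in\mathcal G$, any $j$ with $x_j<y_j$ will do. Otherwise $i\geq1$ and $e_i$ is a minimal completion of $\gamma$, so all its minimal completions have size one. The completion $(\beta-\gamma)_+$ then dominates a completion $e_j$. Since $\beta_j>\gamma_j$ and $\beta_i\le\gamma_i$, we have $j\ne i$ and $x_j<y_j$, as required.

For $\lambda\in[0,\infty)^K$, let $N(\lambda)$ have independent Poisson coordinates with means $\lambda_j$, and put $F(\lambda)=\mathbb P(N(\lambda)\in\mathcal G)$. Evaluate the polynomial of $J_n$ in (P1) at $(1-|\lambda|/n,\lambda/n)$ and multiply it by $n!$. The result is the probability of $\mathcal G$ under a multinomial law, and it tends to $F(\lambda)$. By (P1) and continuity, $F$ is log-concave on $[0,\infty)^K$. It is also nondecreasing.

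Write $p=(p_1,\dots,p_K)$. A Poisson number of random runs, with mean $\tau$, produces an archive distributed as $N(\tau p)$. Since $\int_0^\infty e^{-\tau}\tau^t/t!\,d\tau=1$ for every $t$,
$$H(\lambda):=\mathbb E\,h(N(\lambda))=\int_0^\infty\big(1-F(\lambda+\tau p)\big)\,d\tau=\int_0^1\inf\{\tau\ge0:F(\lambda+\tau p)\ge s\}\,ds .$$
For each $s$, the set of pairs $(\lambda,\tau)\geq 0$ with $F(\lambda+\tau p)\ge s$ is convex. So the last integrand is convex in $\lambda$, and $H$ is convex on the orthant.

Finally, $H(\lambda)=e^{-|\lambda|}\sum_\alpha h(\alpha)\prod_j\lambda_j^{\alpha_j}/\alpha_j!$ is entire, because $h$ is bounded. Its Hessian at $0$ is positive semidefinite by continuity. The entries of this Hessian are $((w_j-1)(w_l-1)h)(0)$, so its quadratic form at $(\delta_1,\dots,\delta_K)$ is $\Delta^2h(0)$. □

The two lemmas are combined by the policy improvement argument of dynamic programming [11].

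**Theorem 1 (Stratified restarts are safe).** *Let $\mathcal G$ be a polymatroid goal. On every instance, and for every nondecreasing convex $\varphi:\mathbb N\to[0,\infty)$, extended by $\varphi(\infty)=\sup\varphi$,*
$$\mathbb E\,\varphi(T_S)\le\mathbb E\,\varphi(T_R).$$
*In particular, $\mathbb E\,T_S\le\mathbb E\,T_R$.*

**Proof:** Such a $\varphi$ is a constant plus a nonnegative combination of the functions $(t-n)_+$, $n\in\mathbb N$. It suffices to treat these functions. The claim is trivial if the initial archive is in $\mathcal G$, or if $\mathbb E\,T_R=\infty$. Replacing $\mathcal G$ by the set of completions of the initial archive, we may assume that this archive is $0$ and that $h(0)<\infty$.

Lemmas 1 and 2 give, at every archive,
$$g_t:=(P\Pi_t-\Pi_{t+1})h\ge0 .$$
By induction, $\Pi_nh\le P^nh$. Moreover, $h=u+Ph$ gives
$$\Pi_th=\Pi_tu+g_t+\Pi_{t+1}h. \tag{2}$$
Now $\Pi_tu(0)=\mathbb P(T_S>t)$ and $h\ge0$. Summing (2) over $t\ge n$ therefore yields
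$$\mathbb E(T_S-n)_+=\sum_{t\ge n}\Pi_tu(0)\le\Pi_nh(0)\le P^nh(0)=\sum_{t\ge n}P^tu(0)=\mathbb E(T_R-n)_+ .\qquad\square$$

In [14], every run is assumed to end at an optimum of interest. In that setting, stratification is strictly better as soon as the initial condition has any influence.

**Proposition 1 (Strict improvement).** *Consider finding all optima from the empty archive. Assume that $p_0=0$, that $p_1,\dots,p_K>0$, and that $\kappa$ is not almost everywhere constant. Then $\mathbb E\,T_S<\mathbb E\,T_R$.*

**Proof:** The assumptions force $K\ge2$. Let $M$ be the set of optima missing from an archive $\alpha$. Then
$$h(\alpha)=\int_0^\infty\Big(1-\prod_{j\in M}(1-e^{-\tau p_j})\Big)d\tau .$$
The matrix $Q_{jl}=((w_j-1)(w_l-1)h)(\alpha)$ vanishes outside $M\times M$. For distinct $j,l\in M$,
$$Q_{jl}=-\int_0^\infty e^{-\tau(p_j+p_l)}\prod_{j'\in M\setminus\{j,l\}}(1-e^{-\tau p_{j'}})\,d\tau<0 .$$
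If $\#M\ge2$, then $(Qp)_j=-((w_j-1)u)(\alpha)=0$ for all $j$. Consequently
$$\Delta^2h(\alpha)=\sum_{j<l\text{ in }M}|Q_{jl}|\,p_jp_l\Big(\frac{\delta_j}{p_j}-\frac{\delta_l}{p_l}\Big)^2. \tag{3}$$
If $M=\{j\}$, then $\Delta^2h(\alpha)=\delta_j^2/p_j$.

The cells generate the $\sigma$-field, so there is a least level $k$ at which some cell has $\Delta=A_{i,0}-A_{i,1}\ne0$. All cells of that level have generating polynomial $P$. With $m=2^k$, equations (1) and (2) give
$$\mathbb E\,T_R-\mathbb E\,T_S\ge g_m(0)\ge\frac1{4m}(P^{m-1}\Delta^2h)(0).$$
Suppose that the right side is zero. Then $\Delta^2h((m-1)e_j)=0$ for all $j\in[K]$. If $m=1$ or $K\ge3$, (3) shows that $\delta_j/p_j$ is constant on $[K]$. This constant is zero, because $\delta_0=0$ and $\Delta$ is a contrast. If $m\ge2$ and $K=2$, the formula for $\#M=1$ gives $\delta_1=\delta_2=0$. Both cases contradict $\Delta\ne0$. □

**Remark 1.** The two formulas for $\Delta^2h$ do not use $p_0=0$. For finding all optima, they give an elementary proof of Lemma 2 that avoids (P1).

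**Remark 2.** Low dispersion does not imply safety. The Halton sequence of [14] is scrambled by one digit permutation per coordinate, so its first $n$ points always lie in a fixed finite set. Take two optima with basins of volume $1/2$, one of which contains this set. Random restarts need 3 runs on average, and the Halton sequence needs more than $n$.

The next theorem shows that the polymatroid condition is necessary, whichever sequence is used.

**Theorem 2 (Goals that admit a free lunch).** *A goal admits a free lunch if and only if it is a polymatroid goal. More precisely:*

1. *Algorithm 1 is a free lunch for every polymatroid goal.*
2. *If $X$ is safe for a goal that is not a polymatroid goal, then $T_X$ and $T_R$ have the same law on every instance.*

**Proof:** For the first claim, safety is Theorem 1. Take $\alpha\notin\mathcal G$ and $a\in[K]$ with $\alpha+e_a\in\mathcal G$. Let runs return $a$ on one half of $\Omega$ and $0$ on the other. From $\alpha$ we get $\mathbb E\,T_S=3/2$ and $\mathbb E\,T_R=2$.

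The second claim is proved in three steps.

*Step 1: a small obstruction.* Choose an archive $\alpha$ and minimal completions $\beta,\gamma$ with $|\beta|<|\gamma|$, such that $|\beta|+|\gamma|$ is as small as possible. Then $\beta\ne0$. Note that for $0\le\gamma'\le\gamma$, the vector $\gamma-\gamma'$ is a minimal completion of $\alpha+\gamma'$, and likewise for $\beta$.

Suppose $|\beta|\ge2$, and take a unit vector $e\le\beta$. The archive $\alpha+e$ has the minimal completion $\beta-e$, and some minimal completion $\gamma'\le\gamma$. Our choice forces $|\gamma'|=|\beta|-1$. Then $\alpha+\gamma'$ has the minimal completions $e$ and $\gamma-\gamma'$. Their sizes are $1$ and $|\gamma|-|\beta|+1\ge2$, which contradicts our choice. So $\beta=e_a$ for some $a\in[K]$.

If $|\gamma|\ge3$, moving one unit from $\gamma$ to $\alpha$ gives a smaller example. Hence $\gamma=e_b+e_c$ with $b,c\in[K]$. Distinct minimal completions are incomparable, so $a\notin\{b,c\}$. There are two cases.

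- **(A)** Some multiple of $e_b$ or of $e_c$, say of $e_b$, completes $\alpha$. Let $se_b$ be the least one, so that $s\ge2$. Replace $\alpha$ by $\alpha+(s-2)e_b$, and $c$ by $b$. Now $e_a$ and $2e_b$ are minimal completions.
- **(B)** Otherwise $b\ne c$, and $se_b+s'e_c$ completes $\alpha$ exactly when $s,s'\ge1$.

*Step 2: two landscapes with opposite effects.* Fix $0<\eta<1/2$ and a measurable $g:\Omega\to[0,1]$. A run started from $x$ returns $a$ with probability $1-\eta$, returns $0$ with probability $\eta(1-g(x))$, and is *marked* with probability $\eta g(x)$. In landscape I, a marked run returns $a$. In landscape II, it returns $b$ or $c$ with equal probabilities.

Given the sequence $(x_i)$, let $Y_t$ be a sum of independent Bernoulli variables with means $g(x_1),\dots,g(x_t)$. From archive $\alpha$,
$$\mathbb P(T_X>t)=\eta^t\,\mathbb E\,\psi(Y_t),\qquad \psi(y)=\sum_{k\ge0}(-1)^k\theta_k\binom yk,$$
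where $\psi$ and $\theta_k$ are as follows.

| Landscape | $\psi(y)$ | $\theta_k$ |
|---|---|---|
| I | $\mathbf 1_{y=0}$ | $1$ |
| II, case (A) | $\mathbf 1_{y\le1}$ | $1-k$ |
| II, case (B) | $2^{1-y}-\mathbf 1_{y=0}$ | $2^{1-k}-1$ |

Let $d_{t,k}(g)$ be the value of $\mathbb E\binom{Y_t}k$ under $X$, minus its value under random restarts. Given the sequence, the mean of $\binom{Y_t}k$ is the $k$-th elementary symmetric polynomial in $g(x_1),\dots,g(x_t)$. Hence $d_{t,k}(\rho g)=\rho^kd_{t,k}(g)$ for $0<\rho\le1$.

Suppose that some $d_{t,k}$ is not identically zero. Take the least such $t$, and then the least such $k$, so that $1\le k\le t$. In either landscape, built with $\rho g$ in place of $g$,
$$\mathbb E\,T_X-\mathbb E\,T_R=\eta^t\big[(-1)^k\theta_kd_{t,k}(g)\rho^k+O(\rho^{k+1})\big]+O(\eta^{t+1}).$$
Let $\eta\to0$, and then $\rho\to0$. Safety gives $(-1)^k\theta_kd_{t,k}(g)\le0$ for every $g$.

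If $k\ge2$, then $\theta_k$ is positive in landscape I and negative in landscape II, so $d_{t,k}=0$. If $k=1$, landscape I gives $d_{t,1}(g)\ge0$ for every $g$. Since $d_{t,1}(1-g)=-d_{t,1}(g)$, again $d_{t,1}=0$. This contradiction shows that all the $d_{t,k}$ vanish.

*Step 3: arbitrary instances.* Let $\kappa$ be any landscape. For $z\in[0,1]^K$, put $g(x)=\sum_{j\ge1}\kappa(x,j)(1-z_j)$. The counts produced by the first $t$ runs have, at $z$, the generating function
$$\mathbb E\prod_{i\le t}(1-g(x_i))=\sum_k(-1)^k\,\mathbb E\binom{Y_t}k .$$
By Step 2, it is the same under $X$ and under random restarts. The archives at time $t$ thus have the same law. As $\mathcal G$ is upward closed, $\mathbb P(T_X>t)=\mathbb P(T_R>t)$ for every $t$. □

## 4 Comparative results

In this section the initial archive is empty. Except in Corollary 2, the goal is to find all optima, and $M$ denotes the set of missing optima. If the events $\{j\in M\}$ are pairwise nonpositively correlated and $\nu=\mathbb E\,\#M$, then $\mathbb E[(\#M)^2]\le\nu+\nu^2$. The Cauchy–Schwarz inequality then gives
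$$\mathbb P(M\ne\emptyset)\ge\frac\nu{1+\nu}. \tag{4}$$

### 4.1 Stratification does not hurt at high confidence

Example 1 shows that stratification can lower the success rate at a small budget. This stops at a confidence level that depends neither on the landscape nor on $K$.

**Theorem 3 (Success rate).** *Let $n\geq2$. On every landscape such that $\sum_{j\ge1}(1-p_j)^{n-2}\le1/60$,*
$$\mathbb P(T_S\le n)\ge\mathbb P(T_R\le n).$$
*The condition holds whenever $\mathbb P(T_R\le n-2)\ge60/61$.*

**Proof:** The last statement follows from (4) and (P3), since $P^{n-2}$ is stable. For the first, we must show that $((P^n-\Pi_n)u)(0)\ge0$. We have
$$P^n-\Pi_n=\sum_{t=1}^{n-1}P^{n-t-1}(P\Pi_t-\Pi_{t+1}).$$
By (1), it suffices to prove $(Z\Delta^2u)(0)\ge0$ for every contrast $\Delta$, where $Z=P^{n-t-1}V$, $t=m+r$, and
$$V=\Pi([m]\setminus\{i\},r)\quad\text{or}\quad V=A_{i,1-s}A_{i',1-s'}\,\Pi([m]\setminus\{i,i'\},r-1).$$
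Each such $Z$ is the generating polynomial of $n-2$ runs. Let $M$ be the set of optima that these runs miss.

*The events $\{j\in M\}$ are pairwise nonpositively correlated.* Suppose that $z$ and all the $w_j$ have positive imaginary parts. Then so do $A_{i,0}$ and $A_{i,1}$, and
$$W_i+zA_i=zA_{i,0}A_{i,1}\Big(\frac1z+\frac1{2A_{i,0}}+\frac1{2A_{i,1}}\Big)\ne0 .$$
Up to a positive factor, $\Pi(I,s)$ is the coefficient of $z^{\#I-s}$ in the stable polynomial $\prod_{i\in I}(W_i+zA_i)$. It is stable by (P2). Hence $Z$ is stable, and (P3) applies.

*We have $\mathbb E\,\#M\le1/2$.* Fix $j$ and put $q=1-p_j$. Let $q_i$ be the probability that one run in cell $i$ misses $j$, so that the $q_i$ have average $q$. One run in a given half of cell $i$ misses $j$ with probability at most $2q_i$. The two runs of $W_i$ both miss it with probability at most $q_i^2$.

We use Maclaurin's inequality: for nonnegative numbers, the average product over subsets of size $s$ is at most the $s$-th power of the mean. The first kind of $V$ therefore misses $j$ with probability at most
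$$\Big(\frac{mq}{m-1}\Big)^{m-1+r}\le e^2q^{t-1}.$$
The second kind misses it with probability at most
$$4q^m\Big(\frac{mq}{m-2}\Big)^{r-1}\le4e^2q^{t-1}.$$
Both bounds use $r\le m-1$, and powers with exponent zero are read as 1. Thus $\mathbb P(j\in M)\le30(1-p_j)^{n-2}$, and the assumption gives $\mathbb E\,\#M\le1/2$.

*Conclusion.* At an archive with missing set $M$, direct computation gives
$$\Delta^2u=\sum_{j\ge1}\delta_j^2\,\mathbf 1_{M=\{j\}}-2\sum_{1\le j<l}\delta_j\delta_l\,\mathbf 1_{M=\{j,l\}}\ \ge\ \sum_{j\in M}\delta_j^2\big(1-2\,\#(M\setminus\{j\})\big).$$
Taking expectations and using the two preceding facts,
$$(Z\Delta^2u)(0)\ge\sum_{j\ge1}\delta_j^2\,\mathbb P(j\in M)\,(1-2\,\mathbb E\,\#M)\ge0 .\qquad\square$$

### 4.2 Quantifying the speed-up

The expected runtime of Algorithm 1 can be determined on every landscape, up to an absolute constant. Let $\kappa_C(j)$ be the average of $\kappa(\cdot,j)$ over a cell $C$. The expected number of optima missing after $2^k$ runs is
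$$\nu_k=\sum_{j=1}^K\ \prod_{C\text{ of level }k}(1-\kappa_C(j)).$$

**Proposition 2 (Runtime on a given landscape).** *Assume $p_1,\dots,p_K>0$. Let $n^*=2^k$, where $k$ is the least level with $\nu_k\le1/2$. Then*
$$n^*/6\le\mathbb E\,T_S\le2.3\,n^* .$$

**Proof:** By the arithmetic–geometric mean inequality, each product at level $k+1$ is at most the square of the corresponding product at level $k$. So $n^*$ exists, and $\nu_{k+1}\le\nu_k^2$ for all $k$. Hence $\mathbb P(T_S>2^in^*)\le2^{-2^i}$, and
$$\mathbb E\,T_S\le n^*\Big(1+\sum_{i\ge0}2^i\,2^{-2^i}\Big)\le2.3\,n^*.$$
The lower bound is trivial if $n^*=1$. Otherwise $\Pi_{n^*/2}$ is a product of linear forms with nonnegative coefficients, and is thus stable. Then (P3) and (4) give $\mathbb P(T_S>n^*/2)\ge1/3$. □

The speed-up over random restarts is unbounded. If the basins are the $K=2^k$ cells of level $k$, then $T_S=K$, whereas $\mathbb E\,T_R=K(1+\frac12+\dots+\frac1K)$.

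### 4.3 Unknown step-sizes and unequal costs

The analysis in [14] requires a sufficiently small initial step-size, and uses a decreasing schedule when the threshold is unknown. One can instead make the step-size part of the initial condition.

Let $\Omega=[0,1]^D\times\{1,2,\dots\}$. The starting point is uniform, and the label $l$ has probability $2^{-l}$ and selects the step-size $2^{-2^l}$. The cell $[0,1]^D\times\{l>k\}$ is split into the parts $l=k+1$ and $l>k+1$. Each part with a single label is then refined by the standard hierarchy. We call this the *step-size hierarchy*. Theorems 1 and 3 apply to it, the baseline being random restarts with the same law of step-sizes.

**Corollary 1 (Worst-case number of restarts).** *Let $0<\epsilon\le1$ and $0<\sigma_0\le1/2$. Assume that the optima lie in $[0,1]^D$, and that each is returned by every run started at Euclidean distance less than $\epsilon$ from it with step-size less than $\sigma_0$. Then, almost surely:*

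1. *with a fixed step-size below $\sigma_0$ and the standard hierarchy, $T_S\le(2\sqrt D/\epsilon)^D$;*
2. *with the step-size hierarchy, which uses neither $\epsilon$ nor $\sigma_0$, $T_S\le2\log_2(1/\sigma_0)\,(2\sqrt D/\epsilon)^D$.*

**Proof:** Let $s$ be the least integer with $2^{-s}\sqrt D<\epsilon$, so that $2^s\le2\sqrt D/\epsilon$. After $2^{sD}$ runs, each dyadic cube of side $2^{-s}$ contains a starting point. This proves the first bound.

Let $l\ge1$ be the least label with $2^{-2^l}<\sigma_0$, so that $2^l\le2\log_2(1/\sigma_0)$. After $2^{l+sD}$ runs, each of these cubes contains a starting point with label $l$. This proves the second bound. □

For fixed $D$, the order $\epsilon^{-D}$ is optimal [14, Corollary 1].

Finally, let a run started from $x$ use a random number of evaluations with mean $c(x)$, where $0<\bar c=\int c\,d\mu<\infty$. The cost of a run may depend on its outcome. Distinct runs remain independent given their initial conditions. Let $E_S$ and $E_R$ be the expected total numbers of evaluations until the goal is reached.

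**Corollary 2 (Number of evaluations).** *For every polymatroid goal and every landscape, $E_S\le4E_R$. If $c$ is constant, then $E_S\le E_R$.*

**Proof:** For either sequence, the expected cost is $\sum_{t\ge0}\mathbb E[\mathbf 1_{T>t}\,c(x_{t+1})]$. This gives $E_R=\bar c\,\mathbb E\,T_R$. It also gives $E_S=\bar c\,\mathbb E\,T_S$ when $c$ is constant.

In general, let $2^k\le t<2^{k+1}$. Given the first $2^k$ runs of Algorithm 1, the point $x_{t+1}$ has density at most 2 with respect to $\mu$. Therefore
$$E_S\le\bar c\,\Big(1+2\sum_{k\ge0}2^k\,\mathbb P(T_S>2^k)\Big)\le4\bar c\,\mathbb E\,T_S .$$
Both claims now follow from Theorem 1. □

## 5 Conclusion

The worst-case advantage of quasi-random restarts can be obtained without increasing the expected number of runs on any landscape. For finding all optima, Algorithm 1 is at least as good as random restarts under every increasing convex loss, and in success rate at high confidence. For non-adaptive sequences and the instances defined in Section 3, polymatroid goals are exactly those for which a free lunch exists.

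The analysis has several limitations. First, the landscape must be the same in all runs, and this assumption cannot simply be dropped. Let the first two runs follow Example 1, the third return optimum 1, and the fourth return optimum 2. Then $\mathbb E\,T_S=7/2$, which exceeds $\mathbb E\,T_R=55/16$. This is why step-sizes are sampled in Section 4.3.

Second, when the mean cost of a run depends on its initial condition, the comparison in evaluations is proved only up to a factor 4. Third, the converse in Theorem 2 uses randomized local searches and arbitrary initial archives, and it says nothing about methods that adapt their starting points to earlier outcomes. Finally, we have not determined the best confidence level in Theorem 3, nor whether that theorem extends to all polymatroid goals.
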